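\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dq}{\textsf{DualQuery}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{How Often Must a Private Curator Consult the Solver?\\
A Nearly Tight Round Tradeoff for Black-Box Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for private query release alternate between a curator, who makes private measurements, and a non-private solver, who does the hard computation. We determine, up to logarithmic factors, how much data this design needs when only $r$ rounds are allowed. For worst-case workloads of $k$ counting queries on $d$-bit records, with maximum error $\alpha$ and $(\eps,\delta)$-privacy against any solver, the answer is
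\[
\frac{\sqrt d}{\eps\alpha^2}\Bigl(\frac{\alpha^2k}{d}\Bigr)^{1/(2r)}
\]
records. Our algorithm outputs synthetic data and needs only the best-response solver of \dq. Our lower bound allows an all-powerful solver and any curator who learns about the queries through at most $2^{d/(Cr)}$ evaluations and that many bits from the solver per round, where $C$ is a constant. It assumes $\alpha\le1/150$, $k\ge22^rd/\alpha^2$, $d\ge Cr\log^2k$, $1/k\le\eps\le1$ and $\delta\le k^{-6}$. In this regime, one round followed by unlimited post-processing is essentially no better than the Gaussian mechanism, and the data requirement approaches that of private multiplicative weights only as the number of rounds grows.
\end{abstract}

\section{Introduction}

A data holder wishes to publish the answers to $k$ counting queries on $n$ records with $d$ binary attributes. Every answer should be correct to within $\alpha$, and the release should be differentially private. Ignoring logarithmic factors, independent Gaussian noise achieves this with $\sqrt k/(\eps\alpha)$ records. Private multiplicative weights \cite{HR10} needs only $\sqrt d/(\eps\alpha^2)$ records, which is optimal \cite{BUV14,LT24}, but its running time is exponential in $d$. Under cryptographic assumptions, no efficient algorithm for general queries does much better than Gaussian noise \cite{Ull13}.

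Gaboardi, Gallego Arias, Hsu, Roth and Wu \cite{GGHRW14} responded to this barrier by dividing the work. In their algorithm \dq, an efficient \emph{curator} holds the data and emits private messages. A \emph{solver} sees only these messages and handles the NP-hard step. Privacy then holds no matter what the solver does, so the solver can be a heuristic or an outside party. The two take turns for $O(\log k/\alpha^2)$ rounds.

The same paper closes by pointing to the projection mechanism \cite{NTZ13,DNT14} as a promising alternative. In its basic form, that mechanism divides the work in the simplest possible way: the curator speaks once, and everything hard is post-processing. It is nearly optimal, but for the \emph{average} error over the queries. For the maximum error, the known nearly optimal methods of this kind return to the data repeatedly.

Is this back and forth necessary? Each extra round keeps the sensitive data in use and waits on another hard computation. Without privacy, a single short message would do, since the curator could send $O(\log k/\alpha^2)$ random records. Without a limit on the curator's work, a single message would also do, since she could run multiplicative weights herself. We show that the two constraints together force interaction, and we find the value of each round. Put
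\begin{equation}\label{eq:nr}
K=\frac{\alpha^2k}{d},\qquad
n_r=\frac{\sqrt d}{\eps\alpha^2}\,K^{1/(2r)}
=\Bigl(\frac{\sqrt k}{\eps\alpha}\Bigr)^{1/r}\Bigl(\frac{\sqrt d}{\eps\alpha^2}\Bigr)^{1-1/r}.
\end{equation}
This is a weighted geometric mean of the two classical bounds. \emph{With $r$ rounds, $\widetilde\Theta(n_r)$ records are necessary and sufficient} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Necessity is for worst-case workloads in the parameter range given in the abstract, and for curators whose black-box access to the queries is limited to $2^{d/(Cr)}$ evaluations and that many solver bits per round.

The lower bound puts no restriction on what the solver computes. He may solve integer programs, maintain a distribution over all $2^d$ records, or send the curator a program to run on her data. Nor does it restrict which private measurements the curator makes. It therefore covers future algorithms with this division of work as well as existing ones.

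The hard workload hides a chain of random sets of queries $S_0\supseteq S_1\supseteq\dots\supseteq S_r$, each a $\rho$ fraction of the one before. To the curator, all queries look alike. She can locate $S_{j+1}$ only after the solver has learned the answers on $S_j\setminus S_{j+1}$. Until then, only a $\rho$ fraction of what she reveals concerns $S_{j+1}$, which is too little to help him. The protocol thus advances by one set per round. The main technical step is this dilution property. It fails for general short messages, because a hash can be informative about every subset of its input at once. We show that private messages have it, and with high probability.

\subsection*{Related work}

\textsf{MWEM} \cite{HLM12} can be divided between a curator and a solver and uses $O(d/\alpha^2)$ rounds. Vietri et al.\ \cite{VTBSW20} give further iterative algorithms that stay private when the solver fails. Boosting for queries \cite{DRV10} uses $O(\log k)$ rounds, and Dwork, Nikolov and Talwar \cite{DNT14} combine it with the projection mechanism to control maximum error. A nearly optimal rate with logarithmically many rounds is therefore not new. Our contribution is the tradeoff below that point. We know of no earlier lower bound on the number of rounds in this setting.

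Neel, Roth and Wu \cite{NRW19} let a certifiable solver see non-private inputs, and Ghazi et al.\ \cite{GGKKKM26} exploit workloads of small treewidth. Both lie outside the scope of our lower bound. Ullman's hardness theorem \cite{Ull13} concerns algorithms that are efficient from start to finish, so it says nothing about unlimited post-processing. Related questions in other models include interaction in local privacy \cite{JMNR19}, optimization with private gradient oracles \cite{MN25}, and parallel boosting \cite{KL24}.

Our algorithm builds on constraint sampling in the style of Clarkson \cite{Cla95}, and on the use of sparse vector to repair a few bad answers \cite{SU16}. Tradeoffs with exponent $1/r$ are known for non-private distributed linear programming \cite{AKZ19}. Our lower bound follows the outline of round elimination \cite{MNSW98}. It uses fingerprinting \cite{BUV14} in its score-function form \cite{CWZ23}, a version of soft covering \cite{Wyn75}, and the partition into dense sets from \cite{GLMWZ15,GPW17,CDGS18}. Log-Sobolev inequalities are known to bound mutual information by Fisher information \cite{ALPC19}. Lemma~\ref{lem:dilute} is a tail bound of this type for a random set of coordinates.

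\section{Differential privacy background}

Let $\cX=\{0,1\}^d$. A \emph{query} is a function $q:\cX\to\{0,1\}$, and $q(D)$ is its average over a database $D\in\cX^n$. A \emph{workload} of $k$ queries is a table $Q:\cX\to\{0,1\}^k$, with answer vector $Q(D)\in[0,1]^k$. We write $\log$ for the binary logarithm.

\begin{definition}[\cite{DMNS06}]
Random variables $A,A'$ are \emph{$(\eps,\delta)$-close} if $\Pr[A\in E]\le e^\eps\Pr[A'\in E]+\delta$ for every event $E$, and likewise with $A,A'$ exchanged. A mechanism is \emph{$(\eps,\delta)$-private} if its outputs on any two databases that differ in one position are $(\eps,\delta)$-close.
\end{definition}

The algorithm uses two standard tools.

\begin{lemma}[Sparse vector; see {\cite[Section 3.6]{DR14}}]\label{lem:sv}
Let $\eps\le1$ and $\beta,\delta\le1/2$. There is an $(\eps,\delta)$-private interactive mechanism that receives up to $M$ adaptively chosen triples $(q,v,\lambda)$, answers each with ``pass'' or a number, and stops after $s$ numbers. If
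\[
n\ge C_0\sqrt{s\log(1/\delta)}\,\log(M/\beta)/(\eps\gamma)
\]
for an absolute constant $C_0$, then with probability at least $1-\beta$ all its answers satisfy the following. A pass implies $|q(D)-v|\le\lambda+\gamma$. A number $v'$ implies $|q(D)-v|>\lambda-\gamma$ and $|q(D)-v'|\le\gamma$.
\end{lemma}

\begin{lemma}[Multiplicative weights; see {\cite[Theorem 2.2]{CL06}}]\label{lem:mw}
Over $T$ steps with $M$ actions and payoffs in $[-1,1]$, the average expected payoff of multiplicative weights is at least that of the best fixed action, minus $\sqrt{2\ln M/T}$.
\end{lemma}

\section{The curator--solver game}

\subsection*{Game definition}

\begin{definition}
In an \emph{$r$-round protocol of cost $W$}, the solver is given the whole table $Q$. The curator is given $D$ and an oracle for $x\mapsto Q(x)$. In each round, the solver sends $W$ bits and the curator replies with a finite string of any length. In every execution she makes at most $W$ oracle calls. These calls may be adaptive, may depend on $D$, and are not seen by the solver. After round $r$, the solver outputs $o\in[0,1]^k$. Both parties may use randomness and unlimited running time.

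The protocol is \emph{$(\eps,\delta)$-private} if, for every $Q$ and every deterministic strategy put in the solver's place, the transcript is an $(\eps,\delta)$-private function of $D$. It is \emph{$\alpha$-accurate} if, with the prescribed solver, $\E\|o-Q(D)\|_\infty\le\alpha$ for every $Q$ and $D$.
\end{definition}

In \dq, the curator sends sampled queries and the solver returns a record. In \textsf{MWEM}, the solver keeps the distribution over $\cX$ and sends its $k$ answers. The projection mechanism is a one-round protocol. All three have cost polynomial in $n,d,k$ and $1/\alpha$. Some bound on the cost is needed, since $2^d$ evaluations reveal all of $Q$.

\subsection*{Main results}

Recall $K$ and $n_r$ from \eqref{eq:nr}.

\begin{theorem}\label{thm:upper}
There is a constant $C$ with the following property. Let $\eps\in(0,1]$, $\alpha,\delta\in(0,1/2]$, $K\ge1$ and $1\le r\le\log k$. If
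\[
n\ge C\,r^{5/2}\log^{3/2}k\,\sqrt{\log(1/\delta)}\cdot n_r,
\]
then there is an $(\eps,\delta)$-private, $\alpha$-accurate $r$-round protocol of cost $n+O(dr^3\log k/\alpha^2)$ that outputs synthetic data. It runs in polynomial time, given query evaluations and an oracle that approximately maximizes a weighted sum of queries and negated queries over $\cX$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. Let $r\ge1$ and suppose that
\[
\alpha\le\tfrac1{150},\quad K\ge22^r,\quad d\ge Cr\log^2k,\quad W\le2^{d/(Cr)},\quad \tfrac1k\le\eps\le1,\quad\delta\le k^{-6}.
\]
Then every $(\eps,\delta)$-private, $\alpha$-accurate $r$-round protocol of cost $W$ has $n\ge\sqrt r\,n_r/C$.
\end{theorem}

The condition $K\ge22^r$ implies $r\le\log k$. The two bounds therefore differ by a factor polynomial in $\log k$ and $\log(1/\delta)$.

\section{Query release in \texorpdfstring{$r$}{r} rounds}

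The curator works with random sets of queries whose sizes grow geometrically. For each sampled query she sends an interval containing its answer, and the solver fits a small synthetic database to these intervals. The fit generalizes, so it already handles most of the next, larger sample. Sparse vector charges the curator mainly for the exceptions.

The solver's step is the dynamics of \dq, run on public intervals.

\begin{lemma}\label{lem:fit}
Let $T=\lceil8\ln(2k)/\gamma^2\rceil$. Suppose we are given intervals $I_q\subseteq[0,1]$ for at most $k$ queries, and some database $D$ has $q(D)\in I_q$ for all of them. Then $T$ best responses, each optimal to within $\gamma/2$, yield $D'\in\cX^T$ with every $q(D')$ within $\gamma$ of $I_q$.
\end{lemma}

\begin{proof}
For $I_q=[l_q,u_q]$, create two actions whose payoffs against a record $x$ are $l_q-q(x)$ and $q(x)-u_q$. Run multiplicative weights on these actions. At each step choose a record whose expected payoff is within $\gamma/2$ of the minimum. The minimum is at most $0$, by averaging over $D$. By Lemma~\ref{lem:mw}, every action has average payoff at most $\gamma$ against the $T$ chosen records.
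\end{proof}

\begin{algorithm}[ht]
\caption{Query release in $r$ rounds}\label{alg:main}
\textbf{Parameters:} $\gamma=\alpha/(24r)$, $T$ as in Lemma~\ref{lem:fit}, and
\[
H=dT+3\ln(8r/\alpha),\quad \sigma=H(k/H)^{1/r},\quad \pi_j=\min\{1,(H/k)^{1-j/r}\},\quad\lambda_j=6j\gamma.
\]
\textbf{Initialize:} $v_q^0=0$ for all $q$. Start the mechanism of Lemma~\ref{lem:sv} with $M=rk$, $s=\lfloor2r\sigma\rfloor+1$ and $\beta=\alpha/4$.

\textbf{For} $j=1,\dots,r$:
\begin{enumerate}
\item The curator puts each query in a set $P_j$ independently with probability $\pi_j$.
\item For $q\in P_j$, she submits $(q,v_q^{j-1},\lambda_{j-1}+\gamma)$. She sends the interval $v_q^{j-1}\pm(\lambda_{j-1}+2\gamma)$ after a pass, and $v'\pm\gamma$ after a number $v'$, clipped to $[0,1]$. If the mechanism has stopped, she sends $[0,1]$.
\item The solver computes $D_j\in\cX^T$ from these intervals by Lemma~\ref{lem:fit}.
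\item If $j<r$, he sends $D_j$ to open the next round. The curator sets $v_q^j=q(D_j)$ if $|q(D_j)-v_q^{j-1}|>\lambda_{j-1}+3\gamma$, and $v_q^j=v_q^{j-1}$ otherwise.
\end{enumerate}
\textbf{Output} $D_r$.
\end{algorithm}

Step 4 keeps an old estimate unless the new one is far from it. This makes the error grow additively from round to round, where plain replacement could double it.

\subsection*{Privacy}

The data is accessed only through one run of sparse vector, and the curator enforces its cutoff. The transcript is therefore $(\eps,\delta)$-private against every solver.

\subsection*{Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In round $j$, say that $D'\in\cX^T$ \emph{settles} $q$ if either
\begin{enumerate}
\item[(i)] $|q(D')-q(D)|\le3\gamma$, or
\item[(ii)] $|q(D)-v_q^{j-1}|\le\lambda_{j-1}+2\gamma$ and $|q(D')-v_q^{j-1}|\le\lambda_{j-1}+3\gamma$.
\end{enumerate}
This notion is fixed before $P_j$ is drawn. While sparse vector is accurate and has not stopped, $D_j$ settles every query in $P_j$: a number gives (i), and a pass gives (ii). The set $P_r$ is the whole workload, so $D_r$ then has error at most $2\lambda_{r-1}+5\gamma\le\alpha/2$.

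We show that the cutoff is unlikely to be reached. If $H\ge k$, then $\sigma\ge k$ and it cannot be reached. So let $H<k$, and define
\[
B_j=\{q:|q(D)-v_q^j|>\lambda_j\}.
\]
We maintain the invariant $|B_j|\le H/\pi_j$, which holds for $j=0$.

In round $j$, only queries in $P_j\cap B_{j-1}$ receive numbers. This set has expected size at most $H\pi_j/\pi_{j-1}=\sigma$. By a Chernoff bound, its size exceeds $2\sigma$ with probability at most $e^{-\sigma/3}\le\alpha/(8r)$.

If a fixed $D'$ leaves more than $H/\pi_j$ queries unsettled, then $P_j$ misses them all with probability at most $e^{-H}$. There are $2^{dT}$ choices of $D'$. Except with probability $\alpha/(8r)$, then, $D_j$ leaves at most $H/\pi_j$ queries unsettled. No settled query lies in $B_j$. Indeed, if its estimate changed, then (ii) fails and the new error is at most $3\gamma$. If its estimate did not change, then either condition bounds the error by $\lambda_{j-1}+6\gamma=\lambda_j$. This restores the invariant.

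The total failure probability is at most $\alpha/4+2r\cdot\alpha/(8r)=\alpha/2$, so the expected error is at most $\alpha$. Finally, $H=O(r^2d\log k/\alpha^2)$ gives $\sigma=O(r^2\log k)\cdot(d/\alpha^2)K^{1/r}$. Substituting into Lemma~\ref{lem:sv} gives the bound on $n$. The curator evaluates at most $n+rT$ records and receives $dT$ bits per round.
\end{proof}

\section{Two tools for the lower bound}

\subsection*{Dilution}

Let $J=[1/4,3/4]$. We use the log-Sobolev inequality for the uniform distribution on a product of copies of $J$: for Lipschitz $f$,
\begin{equation}\label{eq:lsi}
\Ent(f^2):=\E[f^2\ln f^2]-\E f^2\ln\E f^2\le\E\|\nabla f\|^2.
\end{equation}
In one dimension, this follows from $\Ent(f^2)\le\Var(f^2)/\E f^2$ and
$\Var(f^2)\le(\int_J|2ff'|)^2\le\E f^2\,\E (f')^2$. Subadditivity of entropy \cite[Chapter 4]{BLM13} gives the general case.

The next lemma says that a message whose score has squared norm at most $s$ carries only about $\rho s$ nats on a random $\rho$ fraction of the coordinates. This holds even for an observer who knows all the other coordinates.

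\begin{lemma}[Dilution]\label{lem:dilute}
Let $B,n\ge1$ be integers, let $U$ be finite, and let $\theta=(\theta_c)_{c\in U}$ have independent entries, each uniform on $J^B$. Let $\tau$ be a discrete random variable with $\Pr[\tau\mid\theta]=L(\tau\mid\theta)$. Suppose that for each possible $\tau$, the function $\ln L$ is smooth and its partial derivatives are at most $4n$ in absolute value. Put $g=\nabla_\theta\ln L(\tau\mid\theta)$.

Independently of $(\theta,\tau)$, let $S$ contain each $c\in U$ independently with probability $\rho\in(0,1/2]$. Let $\E_S$ denote averaging over $(\theta_c)_{c\in S}$, and put $F_S=L/\E_SL$. Then for all $s>0$ and integers $\kappa\ge0$,
\[
\Pr\Bigl[F_S>\bigl(e^{4\rho s}(24n)^\kappa\bigr)^B\Bigr]\le2^{-\kappa}+\xi,
\qquad\text{where }\xi=\frac{\E(\|g\|^2-Bs)_+}{Bs}.
\]
\end{lemma}

\begin{proof}
Write $P(A)=\Pr[F_S>A]$, and take $A>1$. Fix $S$, $\tau$ and the entries of $\theta$ outside $S$. Then $F_S$ is the posterior density of the remaining entries. Apply \eqref{eq:lsi} to $f=(\sqrt{F_S}-\sqrt A)_+$. Its support has prior measure at most $1/A$, so $\Ent(f^2)\ge\ln A\cdot\E f^2$. Also,
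\[
f^2\ge\tfrac14F_S\one\{F_S>4A\},\qquad
\|\nabla f\|^2=\tfrac14F_S\one\{F_S>A\}\sum_{c\in S}\|g_c\|^2
\]
almost everywhere. Averaging over what we fixed gives
\begin{equation}\label{eq:level}
\ln A\cdot P(4A)\le\sum_{c\in U}\E\bigl[\|g_c\|^2\,\one\{c\in S\}\,\one\{F_S>A\}\bigr].
\end{equation}

We now decouple the two indicators. A positive function on $J$ with a $4n$-Lipschitz logarithm is within a factor $e$ of its maximum on an interval of length $1/(4n)$. Its maximum is thus at most $2en\le6n$ times its mean. Averaging over other variables preserves this Lipschitz bound. Applying it to the $B$ variables in $\theta_c$ gives
\[
F_S\le\Gamma F_{S\setminus\{c\}},\qquad\Gamma=(6n)^B.
\]
The event $c\in S$ is independent of $(g,F_{S\setminus\{c\}})$. So the $c$-th term in \eqref{eq:level} is at most
\[
\rho\,\E\bigl[\|g_c\|^2\one\{F_{S\setminus\{c\}}>A/\Gamma\}\bigr]
=\frac{\rho}{1-\rho}\,\E\bigl[\|g_c\|^2\one\{c\notin S\}\one\{F_S>A/\Gamma\}\bigr].
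\]
Summing over $c$,
\[
\ln A\cdot P(4A)\le2\rho\,\E\bigl[\|g\|^2\one\{F_S>A/\Gamma\}\bigr]\le2\rho Bs\,\bigl(P(A/\Gamma)+\xi\bigr).
\]
Let $A_i=e^{4\rho Bs}(4\Gamma)^i$. Taking $A=\Gamma A_i$ gives $P(A_{i+1})\le(P(A_i)+\xi)/2$. Hence $P(A_\kappa)\le2^{-\kappa}+\xi$, and $A_\kappa$ is at most the stated threshold.
\end{proof}

\subsection*{Planting}

Consider a curator with input $z$ and no oracle. The \emph{weight} $a(\tau\mid z)$ of a transcript $\tau$ is the probability that she sends her messages in $\tau$ when she is fed the solver's messages in $\tau$. Against a deterministic solver, $\tau$ has probability $a(\tau\mid z)$ if it agrees with his strategy, and probability $0$ otherwise.

If her messages say little about $z$, it hardly matters whether $z$ appears in a long list that the solver holds.

\begin{lemma}[Planting]\label{lem:plant}
A deterministic solver holds i.i.d.\ samples $Z_1,\dots,Z_N$ and sends messages of fixed lengths totalling at most $W'\ge1$ bits. The curator's input $Z$ is either \emph{planted}, meaning $Z=Z_u$ for a uniform $u\in[N]$, or \emph{fresh}, meaning an independent sample. Let $\bar a(\tau)$ be the weights of some reference strategy that has no input. Let $f(\tau,z)\in[0,1]$ vanish unless $a(\tau\mid z)\le\Lambda\bar a(\tau)$. Then
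\[
\bigl|\E_{\rm planted}f(\tau,Z)-\E_{\rm fresh}f(\tau,Z)\bigr|\le\Lambda\sqrt{W'/N}.
\]
\end{lemma}

\begin{proof}
Put $\psi_\tau(z)=f(\tau,z)a(\tau\mid z)/\bar a(\tau)\in[0,\Lambda]$, with $0/0=0$. The difference of the two expectations equals
\[
\E\Bigl[\frac1N\sum_{u}\psi_\tau(Z_u)-\E_z\psi_\tau(z)\Bigr],
\]
where $\tau$ is now produced by the solver and the reference strategy. Fix the coins of that strategy. Then $\tau$ lies in a set of at most $2^{W'}$ transcripts that does not depend on the list. By Hoeffding's lemma, the expected largest absolute deviation over this set is at most $\Lambda\sqrt{\ln(2^{W'+1})/(2N)}\le\Lambda\sqrt{W'/N}$.
\end{proof}

\section{The lower bound}

We now prove Theorem~\ref{thm:lower}, taking $C$ sufficiently large. Since $k\ge d\ge C$, the number $k$ is large too. Set
\begin{gather*}
b=\Bigl\lfloor\frac d{20r}\Bigr\rfloor,\qquad N=2^b,\qquad\Lambda=e^{b/10},\qquad\rho=11K^{-1/r},\\
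m=r\bigl\lfloor(150\alpha)^{-2}\bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{\sqrt{b/\rho}}{72\eps}\Bigr\rfloor,\qquad s=64\eps^2\ell^2.
\end{gather*}
The hypotheses give
\begin{equation}\label{eq:params}
\rho\le\tfrac12,\qquad b\ge\tfrac C{40}\log^2k,\qquad4\rho s\le\tfrac b{20},\qquad mb\le d/\alpha^2\le k.
\end{equation}
Also $m\ell=\Theta(\sqrt r\,n_r)$, with absolute constants. Since $rK^{1/r}\le K$, we have $m\ell\le\sqrt k/(\eps\alpha)\le k^2$.

Suppose that a private and accurate protocol exists for some database size $n_0\le m\ell$. We will reach a contradiction. Let $n$ be the largest multiple of $n_0$ that is at most $m\ell$. Split a database of size $n$ into parts of size $n_0$, run the protocol on all parts in parallel, and average the outputs. Accuracy is preserved by convexity. Privacy is preserved because neighboring databases differ in one part, and the other copies, with their coins fixed, can be absorbed into the solver. The cost grows by a factor of at most $k^2$, and we continue to call it $W$. We now have
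\begin{equation}\label{eq:n}
m\ell/2\le n\le m\ell\le k^2,\qquad n\ge m,\qquad n\alpha^2\ge\ln k,
\end{equation}
where the last two bounds use $\ell=\Omega(\sqrt C\log k)$. We round the output to multiples of $\alpha$ and regard it as a last message from the solver, of at most $k^2$ bits.

\subsection*{The hard workload}

Divide the positions $t\in[n]$ into $m$ groups whose sizes differ by at most one, and let $i(t)$ be the group of $t$. Each group has at most $\ell$ positions. Draw the following lists, with all members independent.
\begin{itemize}
\item For each $j\in[r]$, draw sets $R_{j,1},\dots,R_{j,N}\subseteq[k]$. Each contains every query independently with probability $\rho$.
\item For each $i\in[m]$ and $0\le j\le r$, draw vectors $\phi_{i,j,1},\dots,\phi_{i,j,N}$ uniformly from $J^k$.
\end{itemize}
An address $p\in[N]^r$ selects a chain of sets
\[
S_0=[k],\qquad S_j=S_{j-1}\cap R_{j,p_j}\quad(1\le j\le r),\qquad S_{r+1}=\emptyset.
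\]
Together with $u=(u_0,\dots,u_r)\in[N]^{r+1}$, it selects the vector $\theta(i,p,u)\in J^k$ that agrees with $\phi_{i,j,u_j}$ on $S_j\setminus S_{j+1}$ for each $j$.

A \emph{row with bias} $\vartheta\in J^k$ consists of a uniform \emph{name} in $\cX$ and an independent \emph{vector} of $k$ independent bits with means $\vartheta$. For each triple $(t,p,u)$, draw a list of $N$ independent rows with bias $\theta(i(t),p,u)$. We generate each bit by comparing its bias with an independent uniform threshold. Let $Y$ index all these rows, so
\[
|Y|=nN^{2r+2}\le2^{d/4}.
\]
Write $h(y)$ for the name of row $y$. Define $Q(x)$ to be the vector of the first row named $x$, or the zero vector if there is none. The \emph{solver's input} consists of all the lists and his coins. Given this input, he is deterministic.

To draw the database, choose $p$ and $u^1,\dots,u^m$ uniformly and independently. Put $\theta^i=\theta(i,p,u^i)$ and $\theta=(\theta^1,\dots,\theta^m)$. For each $t$, choose a uniform row $y_t$ from the list of $(t,p,u^{i(t)})$. The database is $(h(y_1),\dots,h(y_n))$. From now on, $S_0,\dots,S_{r+1}$ is the chain selected by this $p$, and $D$ includes the vectors of the $n$ rows as well as their names.

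\subsection*{Removing the oracle}

Names are sparse in $\cX$, so the curator should be able to find only those that the solver has given away. To make this precise, we define a \emph{sealed} protocol. After his message in round $j$, the solver also sends a set $I_j\subseteq Y$ with the names and vectors of its rows. The sealed curator has no oracle. She simulates the original curator and answers its calls from her own rows if possible, then from $I_j$, and otherwise with the zero vector.

The solver chooses $I_j$ as follows. Let $W_j$ be the number of bits he has sent so far. Fix all of his input except the names $h\in\cX^Y$, and let $\mu$ be the uniform measure on $\cX^Y$. Let $\cB$ be the set of all $h$ for which he would have sent the same bits in response to the curator's messages. While $\mu(\cB)\ge2^{-W_j-(n+1)d}$, choose by a fixed rule a largest set $I$, with an assignment $\chi\in\cX^I$, such that
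\[
\Pr_{h\in\cB}[h|_I=\chi]\ge2^{|I|/(n+1)}\,2^{-d|I|}.
\]
The empty set always qualifies. Remove the \emph{part} $\{h\in\cB:h|_I=\chi\}$ from $\cB$, and repeat. The solver sends the set $I$ of the part that contains the true $h$. If $h$ is left over at the end, he says so and sends no rows.

The displayed probability is at most $2^{-d|I|}/\mu(\cB)$, so $|I|\le(n+1)(W_j+(n+1)d)$. Pad the messages to fixed lengths. Each round then multiplies the number of bits sent by $k^{O(1)}$. The total $W^*$, including the output, satisfies
\begin{equation}\label{eq:W}
W^*\le k^{O(r)}2^{d/(Cr)}\le N^{1/4}.
\end{equation}
By maximality of $I$, its part $\mathcal P$ satisfies
\begin{equation}\label{eq:dense}
\Pr_{h\in\mathcal P}[h|_{I'}=\chi']\le2\cdot2^{-d|I'|}
\quad\text{for all $\chi'$, if $I'\cap I=\emptyset$ and $|I'|\le n+1$.}
\end{equation}

The \emph{real game} is the sealed protocol on the input described above. We also use \emph{ideal games} numbered $j=0,\dots,r$. In game $j$, the solver's input and $S_0,\dots,S_j$ are drawn as before, and we make three changes:
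\begin{itemize}
\item the entries of every $\theta^i$ on $S_j$ are redrawn independently and uniformly from $J$;
\item the curator receives fresh independent rows with biases $\theta^{i(t)}$;
\item if $j<r$, then $S_{j+1}$ is a fresh random subset of $S_j$ with rate $\rho$.
\end{itemize}
In an ideal game, the curator owns none of the rows in $Y$.

A \emph{miss} in round $j$ is a simulated call at $h(y)$ for a row $y\notin I_j$ that the curator does not own.

\begin{lemma}\label{lem:miss}
In the real game and in each ideal game, the probability of a miss in some round $j$ for which the curator owns no row of $I_j$ is at most $r(1+2W|Y|)2^{-d}\le2^{-d/2}$.
\end{lemma}

\begin{proof}
Take the real game and a round $j$. Fix the solver's input except $h$. Fix also the curator's coins, her indices $y_1,\dots,y_n$, which are distinct, and their names $x_1,\dots,x_n$. Her strategy is now deterministic. Running this strategy against every $h\in\cX^Y$ divides $\cX^Y$ into disjoint round-$j$ parts and at most $2^{W_j}$ leftover sets.

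The conditional law of $h$ has density at most $2^{dn}$ with respect to $\mu$, so the leftover sets have total probability at most $2^{-d}$. Each part $\mathcal P$ determines the at most $W$ calls of round $j$. Suppose its set $I$ avoids the $y_t$. For a call $x$ and a row $y\notin I\cup\{y_1,\dots,y_n\}$, inequality \eqref{eq:dense} gives
\[
\Pr[h\in\mathcal P,\ h(y)=x\mid h(y_t)=x_t\text{ for all }t]\le2^{dn}\mu(\mathcal P)\cdot2\cdot2^{-d(n+1)}=2\mu(\mathcal P)2^{-d}.
\]
Sum over calls, rows, parts and rounds. In an ideal game, the curator's rows are independent of $h$, and the same argument applies with no conditioning on $h$.
\end{proof}

\begin{lemma}\label{lem:seal}
\begin{enumerate}
\item[(a)] The real game can be coupled with the original protocol so that, with probability at least $1-1/k$, the map $h$ is injective and the outputs agree.
\item[(b)] In any ideal game, let $\tau$ be any initial segment of the transcript. Let $D'$ be $D$ with row $t$ replaced by an independent row of the same bias. Then $(\theta,D,\tau)$ and $(\theta,D',\tau)$ are $(\eps,\delta')$-close, where $\delta'=2k^{-6}$.
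\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $h$ is injective except with probability $|Y|^22^{-d}\le2^{-d/2}$. When it is, the two executions agree until the first miss. The sets $I_j$ can also be computed in the original execution, as functions of its transcript and the solver's input. Their union has at most $W^*$ elements. Given the rest of the input, $y_t$ is uniform over $N$ rows, and any two choices give neighboring databases. By privacy, $y_t$ lies in this union with probability at most $e^\eps W^*/N+\delta$. With Lemma~\ref{lem:miss}, the total failure probability is at most $2\cdot2^{-d/2}+n(3N^{-3/4}+\delta)\le1/k$.

(b) Let $Q^+$ be $Q$ overwritten with the $n+1$ rows of $D$ and $D'$. Run the original curator with oracle $Q^+$ against the solver who uses $Q$, and append the sets $I_j$ with their rows. Privacy holds against this solver too, so the transcripts for $D$ and $D'$ are $(\eps,\delta)$-close.

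Each of these executions agrees with the corresponding sealed one unless two names collide, a miss occurs, or the curator calls the name of the row she does not hold. That name is uniform and independent of her sealed execution. These events have total probability at most $2^{-d/4}$. So the laws of $(\theta,D,D',\tau)$ when the sealed curator uses $D$ and when she uses $D'$ are $(\eps,\delta+4\cdot2^{-d/4})$-close. The claim follows because $D$ and $D'$ are exchangeable given $\theta$ and the solver's input.
\end{proof}

\subsection*{One set per round}

Let $\tau_j$ be the sealed transcript through the curator's $j$-th message, and let $\tau_{r+1}$ also include the output. Let $a(\tau_j\mid D)$ be the sealed curator's weights. Let $L(\tau_j\mid\theta)$ be their average over fresh rows with biases $\theta^{i(t)}$. These functions depend only on her strategy, so they are the same in all the games.

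Let $G_j$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(G1)] For each $t$, $a(\tau_j\mid D)$ is at most $\Lambda$ times its average over a fresh row $t$.
\item[(G2)] For each $i$, $L(\tau_j\mid\theta)$ is at most $\Lambda$ times its average over the entries of $\theta^i$ on $S_j$.
\item[(G3)] $L(\tau_j\mid\theta)$ is at most $\Lambda^m$ times its average over the entries of all the $\theta^i$ on $S_j$.
\end{enumerate}
Informally, $G_j$ says that $j$ messages have revealed little about any one row or about $S_j$. It is determined by $(\theta,D,S_j,\tau_j)$, and $G_0$ always holds. We show that on $G_j$ the real game looks like game $j$ for one more round, and that $G_{j+1}$ is likely in game $j$.

\begin{lemma}\label{lem:hybrid}
For $0\le j\le r$ and every event $E$ determined by $(\theta,D,S_j,S_{j+1},\tau_{j+1})$,
\[
\bigl|\Pr_{\rm real}[G_j\cap E]-\Pr_{{\rm game}\ j}[G_j\cap E]\bigr|\le1/k.
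\]
\end{lemma}

\begin{proof}
We replace planted objects by fresh ones, one at a time, leaving the solver's lists as they are. Each step applies Lemma~\ref{lem:plant} to the transcript through the solver's $(j+1)$-st message, including $I_{j+1}$ if $j<r$. The curator's weight for this transcript is her weight for $\tau_j$. The function $f$ is the conditional probability of $G_j\cap E$ given this transcript and her input. This averages over her coins and her next message, so $f$ has no further dependence on the solver's list.

\emph{Rows.} For $t=1,\dots,n$, fix all the input except the list from which row $t$ is chosen and the choice within it. This list is i.i.d., and no other row of $D$ comes from it. The reference strategy draws its own row $t$. Condition (G1) makes $f$ vanish where required.

\emph{Biases.} The rows are now fresh given $\theta$. We regard drawing them as part of the curator's strategy, whose weights become $L(\tau_j\mid\theta)$. For each $i$ and each $j'\ge j$, fix all the input except the list $(\phi_{i,j',u})_{u\in[N]}$ and the choice $u^i_{j'}$. In particular, fix the thresholds that generate the solver's vectors, so that his input is a function of this list. The chosen member affects only the entries of $\theta^i$ on $S_{j'}\setminus S_{j'+1}\subseteq S_j$. The reference strategy redraws all entries of $\theta^i$ on $S_j$, so it does not depend on that member. Condition (G2) makes $f$ vanish where required.

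\emph{The next set.} The entries of $\theta$ on $S_j$ are now uniform whatever the later sets are, so we may draw them directly. If $j<r$, fix all the input except the list $(R_{j+1,u})_{u\in[N]}$ and the choice $p_{j+1}$. The curator's behavior does not depend on the chosen set, so she is her own reference strategy. Replacing that set gives game $j$.

There are at most $n+m(r+1)+1\le3k^2$ steps. By \eqref{eq:W}, each costs at most $\Lambda N^{-3/8}\le e^{-b/7}$. By \eqref{eq:params}, the total is at most $1/k$.
\end{proof}

\begin{lemma}\label{lem:next}
For $0\le j<r$, the event $G_{j+1}$ fails in game $j$ with probability at most $2/k$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_{j+1}$. Given $\theta$, the rows are independent of the solver's input. So their posterior density given $(\theta,\tau)$, relative to their prior, is $a(\tau\mid D)/L(\tau\mid\theta)$.

\emph{Condition (G1).} The ratio in (G1) is the density of the law of $(\theta,D,\tau)$ with respect to that of $(\theta,D',\tau)$. If it exceeds $\Lambda\ge6$ with probability $\eta$, then Lemma~\ref{lem:seal}(b) gives $\eta\le e^\eps\eta/6+\delta'$. Hence $\eta\le2\delta'$, and (G1) fails with probability at most $2n\delta'$.

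\emph{The score.} Let $z_t$ be the vector of row $t$, let $i=i(t)$, and define
\[
V_{t,c}=\frac{z_{t,c}-\theta^i_c}{\theta^i_c(1-\theta^i_c)}\qquad(c\in[k]).
\]
Given $\theta$, these variables are independent, have mean zero, and are bounded by $4$ in absolute value. Differentiating $L$ gives
\[
g^i:=\nabla_{\theta^i}\ln L(\tau\mid\theta)=\sum_{t:\,i(t)=i}\E[V_t\mid\theta,\tau].
\]
In particular, every partial derivative of $\ln L$ is bounded by $4n$, and $\|g^i\|\le4\ell\sqrt k$.

Let $\Delta$ be the posterior density of row $t$ given $(\theta,\tau)$, and let $\E'$ average over the prior of that row. The two directions of Lemma~\ref{lem:seal}(b) give
\[
\E\E'(\Delta-e^\eps)_+\le\delta',\qquad\E\E'(e^{-\eps}-\Delta)_+\le\delta'.
\]
We can therefore write $\Delta=1+\Delta_1+\Delta_2$ with $|\Delta_1|\le2\eps$ and $\E\E'|\Delta_2|\le2\delta'$. Every unit vector $w$ has $\E'|\langle w,V_t\rangle|\le4$, so
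\[
\|\E[V_t\mid\theta,\tau]\|=\|\E'[V_t(\Delta_1+\Delta_2)]\|\le8\eps+4\sqrt k\,\E'|\Delta_2|.
\]
Summing over the group gives $\E(\|g^i\|-\sqrt s)_+\le8\ell\sqrt k\,\delta'$. Together with $\|g^i\|\le4\ell\sqrt k$, this yields
\begin{equation}\label{eq:score}
\frac{\E(\|g^i\|^2-s)_+}{s}\le\frac{64\ell^2k\delta'}{s}=\frac{k\delta'}{\eps^2}\le2k^{-3}.
\end{equation}

\emph{Conditions (G2) and (G3).} Condition on the solver's input, on $S_j$, and on $\theta$ outside $S_j$. The other entries of $\theta$ are uniform. Each transcript that agrees with the solver has probability $L(\tau\mid\theta)$, and $S_{j+1}$ is independent of $(\theta,\tau)$. So Lemma~\ref{lem:dilute} applies with $U=S_j$ and $S=S_{j+1}$. Take $\kappa=\lceil2\log k\rceil$, so that $e^{4\rho s}(24n)^\kappa\le\Lambda$ by \eqref{eq:params} and \eqref{eq:n}.

For (G2), condition also on the biases of the other groups and take $B=1$. For (G3), take $B=m$ and use $(\sum_i\|g^i\|^2-ms)_+\le\sum_i(\|g^i\|^2-s)_+$. Restricting a gradient to $S_j$ can only reduce its norm. In each case, \eqref{eq:score} therefore bounds the average of $\xi$ over the conditioning by $2k^{-3}$. The total failure probability is at most
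\[
2n\delta'+(m+1)(k^{-2}+2k^{-3})\le2/k.\qedhere
\]
\end{proof}

\subsection*{The final answers}

Let $\bar\theta=\frac1n\sum_t\theta^{i(t)}$. Let $E^*$ be the event that $|S_r|\ge k\rho^r/2$ and $|o_c-\bar\theta_c|\le5\alpha$ for all $c\in S_r$.

\begin{lemma}\label{lem:final}
In game $r$, we have $\Pr[G_r\cap E^*]\le1/k$.
\end{lemma}

\begin{proof}
First consider one query $c$ whose biases $\theta^i_c$ are independent and uniform on $J$. Divide the groups into $r$ batches of $m_0=m/r$ groups. Each group has weight at least $1/(2m)$ in $\bar\theta_c$. The contribution $X$ of one batch to $\bar\theta_c-1/2$ is symmetric, and it satisfies $\E X^2\ge m_0/(192m^2)$ and $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality,
\[
\Pr\bigl[X\ge\sqrt{m_0}/(28m)\bigr]\ge3/32\ge1/11.
\]
With probability at least $11^{-r}$ this happens in every batch, and then $\bar\theta_c-1/2\ge1/(28\sqrt{m_0})>5\alpha$. By symmetry, any fixed answer is more than $5\alpha$ from $\bar\theta_c$ with probability at least $11^{-r}$.

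Now fix the solver's input, a set $S_r$ of size at least $k\rho^r/2=11^rd/(2\alpha^2)$, and $\theta$ outside $S_r$. A fixed answer vector is within $5\alpha$ of $\bar\theta$ on all of $S_r$ with probability at most
\[
(1-11^{-r})^{|S_r|}\le e^{-d/(2\alpha^2)}\le e^{-mb/2}.
\]
The output is a function of $\tau_r$. By (G3), on $G_r$ the joint density of $\tau_r$ and $\theta$ is at most $\Lambda^m$ times the product of their marginals. The probability is thus at most $\Lambda^me^{-mb/2}=e^{-2mb/5}\le1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Markov's inequality, the original protocol has error at most $3\alpha$ with probability at least $2/3$. Rounding adds at most $\alpha$. In the real game, the curator's rows are independent given $\theta$. By Hoeffding's inequality and \eqref{eq:n}, their mean is within $\alpha$ of $\bar\theta$ on every query, except with probability $2/k$. The size of $S_r$ is binomial with mean $k\rho^r\ge d$, so it falls below half its mean with probability at most $e^{-d/8}$. With Lemma~\ref{lem:seal}(a), this gives $\Pr_{\rm real}[E^*]\ge1/2$.

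On the other hand, Lemmas~\ref{lem:hybrid}, \ref{lem:next} and~\ref{lem:final} give
\[
\Pr_{\rm real}[E^*]\le\sum_{j=0}^{r-1}\Pr_{\rm real}[G_j\setminus G_{j+1}]+\Pr_{\rm real}[G_r\cap E^*]\le\frac{3r+2}{k}<\frac12.
\]
This contradiction shows that $n_0>m\ell=\Omega(\sqrt r\,n_r)$.
\end{proof}

\section{Case studies}

\subsection*{A single release}

For $r=1$, Theorem~\ref{thm:lower} gives $n=\Omega(\sqrt k/(\eps\alpha))$. The Gaussian mechanism attains this up to logarithmic factors with no solver at all. By contrast, the one-round projection mechanism attains root mean squared error $\alpha$ with $O(\sqrt{d\log(1/\delta)}/(\eps\alpha^2))$ records \cite{NTZ13}.

Take $d=\lceil C\log^2k\rceil$, $\delta=k^{-6}$, $\eps=1$ and $\alpha=1/150$. For one-round protocols of cost polynomial in $k$, average error then needs only $O(\log^{3/2}k)$ records, while maximum error needs $\Omega(\sqrt k)$.

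\subsection*{Workloads of cubic size}

Let $k=\Theta(d^3)$, the number of 3-way marginals. Fix $r$, $\eps\le1$ and $\alpha\le1/150$, and let $\delta=k^{-6}$. At sufficiently large polynomial cost, the worst-case data requirement is
\[
\widetilde\Theta\bigl(d^{1/2+1/r}\bigr).
\]
One, two and three rounds give $d^{3/2}$, $d$ and $d^{5/6}$, and each further round saves another polynomial factor. The upper bound applies to 3-way marginals themselves, for which the solver's steps are weighted versions of the integer program in \cite{GGHRW14}. The lower bound concerns the worst workload of this size.

\subsection*{Matching multiplicative weights}

\begin{corollary}
Let $\alpha\le1/150$, $1/k\le\eps\le1$, $\delta=k^{-6}$, $d\ge C\log^3k$ and $k\ge(d/\alpha^2)^{1.1}$. Among private, $\alpha$-accurate protocols of cost polynomial in $k$, the number of rounds necessary and sufficient to achieve
$n\le\frac{\sqrt d}{\eps\alpha^2}\log^{O(1)}k$ is $\Theta(\log k/\log\log k)$ as $k\to\infty$.
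\end{corollary}

\begin{proof}
Here $k^{1/11}\le K\le k$. For sufficiency, take $r=\lceil\log k/\log\log k\rceil$ in Theorem~\ref{thm:upper}. For necessity, if $22^r>K$ then $r=\Omega(\log k)$. Otherwise Theorem~\ref{thm:lower} applies, because $2^{d/(Cr)}\ge k^{\log k}$. It forces $K^{1/(2r)}\le\log^{O(1)}k$.
\end{proof}

\section{Discussion and conclusion}

The hard computation in private query release can be handed to a solver that never sees the data. For black-box workloads in the range of Theorem~\ref{thm:lower}, it cannot all be postponed to the end. In that range, the best-response solver of \dq{} is also as useful, up to logarithmic factors, as any other solver consulted in the same number of rounds.

Several questions remain. Our bounds differ by a factor $O(r^2\log^{3/2}k\sqrt{\log(1/\delta)})$. The lower bound needs $\delta$ to be polynomially small in $k$, and we have not determined the tradeoff for pure privacy. Finally, the hard workload has no short description. It would be valuable to know whether a polynomial-time curator can use the structure of marginals to reach the optimal maximum error with a single message.

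\end{document}
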